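# WHICH ROUTING STATES SURVIVE THE DEPTH RACE IN LINEAR NETWORKS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow in a positive scalar linear network on a directed acyclic graph concentrates on a subgraph of uniform depth. We determine which states can be selected. Three local conditions are necessary and sufficient for a routing fixed point to be approached at a power rate, whatever the conserved charge. The third comes from a new recruitment mechanism. Vertices whose share of capacity vanishes can keep growing, with exponents set by the surviving subnetwork. Two such vertices, joined by a dormant route, exclude the state when their exponents sum to more than one. If the largest such sum is $\sigma>1$, a chain started at scale $Q_0$ persists until scale $Q_0^{\sigma/(\sigma-1)+o(1)}$, and training ends at a greater depth. The same mechanism makes it NP-hard to decide whether a shallower route can ever win, even when all paths have depth four or five.

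## 1 INTRODUCTION

Skip connections and side branches give a network paths of many depths (Veit et al., 2016). Short paths have the advantage when weights are small (Saxe et al., 2022), whereas long paths produce large outputs at lower norm (Nacson et al., 2019). For positive scalar networks on directed acyclic graphs (DAGs), Anonymous (2026) proves that this depth race has an outcome: normalized capacities converge to a fixed point on a subgraph of uniform depth, which need not be the greatest depth available. Every path is such a fixed point, and wider subgraphs carry continuous families of them. We ask which of these candidates learning can actually reach.

We give an exact criterion for convergence at a power rate. Apart from explicit equality cases, it also decides convergence at any rate. The criterion involves only dormant routes that bypass at most three layers of the candidate. It is not purely combinatorial: two states on the same subgraph, with the same output and norm, can have different fates. Vertices that are being pruned still grow in absolute size, and the allocation of capacity within the candidate sets their growth exponents. A route between two of them is driven by the product of their amplitudes.

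We show that stable states satisfying the criterion strictly are selected, up to a small change of allocation, from open sets of initializations. Above the threshold we derive a sharp lifetime law. Finally, we use the criterion to show that the outcome of the depth race is hard to predict from the architecture.

## 2 DAG NETWORKS AND CANDIDATE LIMITS

We use the model of Anonymous (2026). Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite simple DAG with one source and one sink, in which every edge belongs to a complete source-to-sink path. For positive weights $w$, set

$$z_P=\prod_{e\in P}w_e,\qquad f=\sum_P z_P,\qquad u_e=\sum_{P\ni e}z_P/f,$$

with sums over complete paths. We call $z_P/f$ and $u_e$ the *usage* of a path and of an edge. The *capacities* are $r_e=w_e^2$, the *scale* $Q$ is the total capacity leaving the source, and the *routing state* is $s=r/Q$.

A *trajectory* is a maximal forward solution of $\dot w=\nabla f$ from positive weights. Gradient flow on the logistic loss traces the same curve, as does the squared loss until $f$ reaches a larger target. All weights increase, and $dr/dQ=u$. The *charge* $c=Br$ is conserved, where $B$ is the incidence matrix at hidden vertices (Du et al., 2018).

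**Candidates.** Let $s_\star$ be a nonnegative unit flow whose support $H$ has all its complete paths of one length $d$. Each vertex $a$ of $H$ then has a layer $\ell(a)\in\{0,\dots,d\}$. Put

$$\varphi(y)=\sum_{P\subseteq H}\prod_{e\in P}y_e,\qquad y_\star=\sqrt{s_\star}\,\big|_H,\qquad \phi=\varphi(y_\star).$$

We call $s_\star$ a *candidate* if $\nabla\varphi(y_\star)=\phi\,y_\star$, which says that usage equals capacity on $H$. Edges in $Z=\mathcal E\setminus H$ are *dormant*.

A *product state* joins all pairs of vertices in consecutive layers and has $s_{ab}=m(a)m(b)$, where $m$ is a positive probability vector on each layer. It is a chain of fully connected layers.

We use two results of Anonymous (2026, Appendices G and H).

- Along every trajectory, $Q\to\infty$, the state $s$ converges to a candidate, and $f=Q^{d/2}(\phi+o(1))$.
- Every candidate has $\phi\le1$. Product states are candidates with $\phi=1$, and they are the stable fixed points of equal-depth routing.

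## 3 EARS, SATELLITES, AND LINKS

Fix a candidate $s_\star$. Three kinds of dormant structure can prevent it from being a limit.

**Ears.** An *ear* is a directed path between distinct vertices of $H$ with no edge or interior vertex in $H$. The *span* of an ear from $a$ to $b$ is $\ell(b)-\ell(a)$. Our first condition is:

> **(A)** Every ear has span at least two, and every ear of span two has at most two edges.

**Satellites.** Assume (A). A *satellite* is the middle vertex $v$ of a two-edge ear of span two. We assign it the intermediate layer $\ell(v)$. This is well defined, since two different assignments would give an ear through $v$ of span at most one.

Let $I_v$ be the in-neighbors of $v$ in layer $\ell(v)-1$ of $H$, and $O_v$ its out-neighbors in layer $\ell(v)+1$ of $H$. Let $E_v$ be the set of edges joining $v$ to $I_v\cup O_v$. Write $F_a(y)$ for the sum of path products in $H$ from the source to $a$, and $G_b(y)$ for the sum from $b$ to the sink. The *exponent* of $v$ is

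$$\alpha_v=\phi^{-1}\,\|(F_a(y_\star))_{a\in I_v}\|\;\|(G_b(y_\star))_{b\in O_v}\|.$$

This is the normalized coactivation eigenvalue of Anonymous (2026, Section 8) on the block $E_v$. At a product state $F_a=G_a=\sqrt{m(a)}$, so

$$\alpha_v=\sqrt{m(I_v)\,m(O_v)}. \tag{1}$$

The second condition is the strict form of the threshold in that paper:

> **(B)** Every satellite has $\alpha_v<1$.

**Links.** A *link* is a directed path with at least two edges from a satellite $v$ to a satellite $v'$ with $\ell(v')=\ell(v)+1$. It completes to a path longer than $d$, so equal-depth graphs have no links. The third condition is:

> **(C)** Every link has $\alpha_v+\alpha_{v'}\le1$, with strict inequality if it has three or more edges.

We write

$$\boxed{\sigma=\max_{\text{links}}\,(\alpha_v+\alpha_{v'})},$$

with $\sigma=0$ when there are no links.

## 4 THE SURVIVAL LAW

Convergence has a *power rate* if $\|s-s_\star\|=O(Q^{-\nu})$ for some $\nu>0$.

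**Theorem 1 (Reachable routing states).** *Let $s_\star$ be a candidate and $c$ any charge vector. Some trajectory with charge $c$ converges to $s_\star$ at a power rate if and only if (A), (B), and (C) hold. With no assumption on the rate, every limit satisfies (A), $\alpha_v\le1$ for all satellites, and $\sigma\le1$.*

Appendix A proves necessity, and Appendices B and C prove sufficiency. The theorem covers unstable candidates as well as stable ones. It also shows that charge, although it redirects individual trajectories, does not change the set of power-rate limits.

**Why exponents add.** Put $R=\sqrt Q$. Weights in $H$ have order $R$, while the weights at a satellite have order $R^{\alpha_v}$. Per unit of $\log R$, a link is driven with strength $R^{\alpha_v+\alpha_{v'}-1}$. This can diverge while both satellites lose their share of capacity. The main step in the proof shows that the mechanism stops here: growing dormant edges create no further obstruction, however they are connected.

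**A three-layer horizon.** Every link extends to an ear of span three. Dormant edges that lie only on ears of span four or more therefore have no effect on the criterion, whatever the depth of the routes they offer. At the other extreme, (A) excludes from every limit any edge that bypasses a longer route. A fully connected network with additional trainable skip edges thus always ends at full depth.

**A nine-vertex example.** Let $H$ be fully connected, with source $\mathsf i$, hidden layers $\{a_1,a_2\}$ and $\{b_1,b_2\}$, and sink $\mathsf o$. Add the paths

$$\mathsf i\to v\to b_1,\qquad a_1\to v'\to\mathsf o,\qquad v\to h\to v'.$$

The product states on $H$ form an open square with coordinates $m(a_1)$ and $m(b_1)$. All of them satisfy (A) and (B). By (1) and Theorem 1, such a state is the limit of some trajectory exactly when

$$\boxed{\sqrt{m(a_1)}+\sqrt{m(b_1)}\le1.}$$

This region is one sixth of the square. The edge $v\to b_1$ is dormant and lies on no deepest path, yet deleting it makes the whole square reachable.

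## 5 THE LIFETIME OF A CHAIN

We next start training near a product state. Its fate is decided by $\sigma$.

**Theorem 2 (Lifetime law).** *Let $s_\star$ be a product state of depth $d$ satisfying (A) and (B). Fix $M>1$ and a sufficiently small $\varepsilon>0$. Initialize at scale $Q_0$ with dormant weights in $[1/M,M]$, and let $Q_{\rm exit}$ be the first scale at which $\|s-s_\star\|=\varepsilon$. The following hold uniformly as $Q_0\to\infty$ and $s(Q_0)\to s_\star$.*

1. *If $\sigma<1$, then eventually $Q_{\rm exit}=\infty$, and the trajectory converges at a power rate to a product state with support $H$.*
2. *If $\sigma>1$, then eventually the limit has depth greater than $d$, and*

$$\boxed{\frac{\log Q_{\rm exit}}{\log Q_0}\longrightarrow\frac{\sigma}{\sigma-1}.}$$

Appendix D gives the proof. The initializations covered by the first part contain a nonempty open set. The second part describes a long plateau whose length diverges at the threshold. In the example, uniform masses give $\sigma=\sqrt2$, so the chain lasts until scale $Q_0^{2+\sqrt2+o(1)}$.

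## 6 DECIDING THE DEPTH RACE

Conditions (A)–(C) test a given state. Finding a state that passes the test is harder, because links impose nonconvex constraints on the vertex masses.

**Theorem 3 (Hardness of depth selection).** *For DAGs whose complete paths all have four or five edges, it is NP-hard to distinguish between the following cases.*

1. *A nonempty open set of positive initializations has limits of depth four.*
2. *Every positive initialization has a limit of depth five.*

Appendix E gives the reduction. The second case has no exceptional initializations, because the necessary conditions in Theorem 1 apply to every trajectory.

## 7 RELATED WORK

**Routing and pathway competition.** Anonymous (2026) is the closest work. We take from it the capacity coordinates, convergence to candidates, product states, and the coactivation threshold. It shows by a two-chain example that a shallower route can win. Its recruitment analysis assumes equal depth, where small seeds that need more than two dormant edges decay. Theorem 1 supplies a converse to its convergence theorem, and links recruit routes with arbitrarily many dormant edges. Shi et al. (2022) and Kim and Lee (2026) study competition between parallel pathways, and Saxe et al. (2022) study races between paths that share edges.

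**Implicit bias.** For homogeneous networks, limiting directions satisfy the optimality conditions of a margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Nacson et al. (2019) show that norm-constrained solutions for sums of homogeneous models discard the shallowest model when it is unnecessary. Cai et al. (2025) treat non-homogeneous networks under a strong separability assumption, which in our setting forces a limit of maximal depth. These results constrain the limit for general data. For our narrower model we obtain conditions that are also sufficient and that apply at every depth.

**Dormant units.** In the alternating gradient flows of Kunin et al. (2025), dormant neurons of a two-layer network evolve separately against a common residual until one activates. Condition (C) concerns pairs of units, neither of which would activate alone. Our construction of trajectories uses the classical Lyapunov–Perron method, once Appendix B has controlled the dormant weights.

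## 8 CONCLUSION

Three local conditions determine which routing states can be approached at a power rate. The allocation of capacity within a chain is neutral at equal depth, but at mixed depth it can decide whether the chain survives. Our results concern gradient flow with positive scalar weights. We have not classified slower convergence in the remaining equality cases, where $\alpha_v=1$ or a link with at least three edges has exponent sum one. We also do not claim that almost every trajectory converges at a power rate.

## A LOWER BOUNDS ON DORMANT GROWTH

In this appendix, constants $C$ depend only on $\Gamma$ and $s_\star$. Put $R=\sqrt Q=e^\tau$ and $y=w_H/R$, and let primes denote $d/d\tau$. Let $p$ be the total usage of paths not contained in $H$. From $dr/dQ=u$ we obtain

$$w'=\kappa R^{2-d}\nabla f,\qquad \kappa=\frac{R^d}{f}=\frac{1-p}{\varphi(y)},\qquad s'=2(u-s). \tag{2}$$

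We work on an interval starting at $\tau_0$ on which $\|s-s_\star\|\le\varepsilon_0$, for a small fixed $\varepsilon_0$. There $\|y-y_\star\|\le C\|s-s_\star\|$.

Write $s_Z$ and $u_Z$ for the sums of $s_e$ and $u_e$ over dormant edges. Then $p\le u_Z\le|\mathcal E|p$ and $u_Z=s_Z+s_Z'/2$. Hence

$$\int_{t_1}^{t_2}p\,d\tau\le C\int_{t_1}^{t_2}\|s-s_\star\|\,d\tau+C\varepsilon_0. \tag{3}$$

For small $\varepsilon_0$, the integral of $\kappa$ over any unit subinterval is therefore at least $1/C$.

**Driven paths.** Suppose the weights on a path $S$ with $k$ edges satisfy $w_e'\ge D\prod_{e'\in S\setminus e}w_{e'}$, where $D(\tau)\ge0$. Their minimum $x$ satisfies $x'\ge Dx^{k-1}$ almost everywhere. With $\Theta(\tau)=\int_{\tau_0}^\tau D$, integration gives

$$\Theta(\tau)\le\begin{cases}x(\tau),&k=1,\\ \log\big(x(\tau)/x(\tau_0)\big),&k=2,\\ x(\tau_0)^{2-k},&k\ge3.\end{cases} \tag{4}$$

For an ear from $a$ to $b$ of span $j$, keep in (2) only the paths that otherwise stay in $H$. We may take $D=\kappa R^{2-j}F_a(y)G_b(y)$, so

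$$\Theta(\tau+1)-\Theta(\tau)\ge R^{2-j}/C. \tag{5}$$

**Satellites and links.** Now assume (A). For a satellite $v$, let $\hat F$ and $\hat G$ be the unit vectors in the directions of $(F_a(y_\star))_{a\in I_v}$ and $(G_b(y_\star))_{b\in O_v}$. Define

$$x_v^-=\sum_{a\in I_v}\hat F_aw_{av},\qquad x_v^+=\sum_{b\in O_v}\hat G_bw_{vb},\qquad x_v=\min(x_v^-,x_v^+).$$

Equation (2) gives $w_{av}'\ge\kappa F_a(y)\sum_{b\in O_v}G_b(y)w_{vb}$, and the symmetric inequality for $w_{vb}'$. Thus

$$(x_v^\pm)'\ge(1-p)(1-C\|s-s_\star\|)\,\alpha_v\,x_v^\mp.$$

Passing to the minimum, integrating, and using (3), we get

$$\log\frac{x_v(\tau)}{x_v(\tau_0)}\ge\alpha_v(\tau-\tau_0)-C\int_{\tau_0}^\tau\|s-s_\star\|\,dt-C. \tag{6}$$

A link from $v$ to $v'$ is completed by one edge of $E_v$, one edge of $E_{v'}$, and $d-3$ edges of $H$. Summing over these completions gives a drive $D\ge\kappa x_vx_{v'}/(CR)$. Since weights increase,

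$$\Theta(\tau+1)-\Theta(\tau)\ge\frac{x_v(\tau)\,x_{v'}(\tau)}{CR}. \tag{7}$$

**Proof of necessity in Theorem 1.** Suppose $s\to s_\star$, and take $\tau_0$ large. All dormant weights are $o(R)$. By (4), every ear or link has $\Theta=o(R)$. Moreover, $\Theta=O(\log R)$ if it has two edges, and $\Theta=O(1)$ if it has at least three.

By (5), an ear of span at most one has $\Theta\ge R/C$ for large $\tau$, which is impossible. An ear of span two has $\Theta\to\infty$, so it has at most two edges. This proves (A).

By (6), $x_v\ge R^{\alpha_v-o(1)}$, so $\alpha_v\le1$. If a link had $\alpha_v+\alpha_{v'}>1$, then (7) would make $\Theta$ grow at least as fast as a positive power of $R$. Hence $\sigma\le1$.

Suppose finally that convergence has a power rate. The integral in (6) is then bounded, so $x_vR^{-\alpha_v}$ is bounded below by a positive constant. Also $x_v=O(R^{1-\nu})$ for some $\nu>0$, which gives (B). If a link has $\alpha_v+\alpha_{v'}=1$, then (7) gives $\Theta\to\infty$, so the link has two edges. This proves (C). □

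## B UPPER BOUNDS ON DORMANT GROWTH

Assume (A). We bound all dormant weights simultaneously by powers of $R$.

**Segments.** Call a vertex *live* if it belongs to $H$ or is a satellite. A *segment* is a directed path between distinct live vertices with no live interior vertex. Its *rise* is the layer of its end minus the layer of its start. Every segment has one of four types:

- Type 0: an edge of $H$.
- Type 1: an edge of some $E_v$.
- Type 2: an edge or a link between two satellites, with rise one.
- Type 3: a segment of rise at least two.

To see this, take a segment outside $H$ with $k$ edges, rise $j$, and $i$ satellite endpoints. Extending it at those endpoints gives an ear with $k+i$ edges and span $j+i$. We apply (A) to this ear. If $i=0$, then $j\ge2$. If $i=1$, then $j\ge1$, and $j=1$ forces $k=1$. If $i=2$, the ear has at least three edges, so $j\ge1$.

A segment of rise two with both ends in $H$ is a single edge. Indeed, (A) allows it at most two edges, and a middle vertex would be a satellite.

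**Exponents.** Fix $g\in(0,\tfrac12]$ and put $\delta=g/(2|\mathcal E|)$. A vector $(\beta_v)$ indexed by satellites is *admissible* if $g\le\beta_v\le1-g$ for all $v$, and each link satisfies one of the following:

- $\beta_v+\beta_{v'}\le1-g$;
- the link has two edges and $\beta_v+\beta_{v'}=1$. We then call it *critical*.

Call an edge *outer* if it lies neither in $H$ nor in any $E_v$. Define

$$\theta_e=\begin{cases}1,&e\in H,\\ \beta_v,&e\in E_v,\\ \delta+(\beta_v+\beta_{v'}-1)_+,&e=vv'\text{ is a segment of type 2},\\ \delta,&\text{otherwise}.\end{cases}$$

Dormant edges have $\delta\le\theta_e\le1-\delta$. For a dormant edge $e$ on a complete path $P$, put

$$\Delta(P,e)=2-d+\sum_{e'\in P}\theta_{e'}-2\theta_e.$$

**Lemma 1 (Path estimate).** *For admissible $\beta$, every complete path $P\not\subseteq H$ has $\sum_{e\in P}\theta_e\le d-\delta$. Moreover, $\Delta(P,e)\le-\delta$ except in the following cases, where $\Delta(P,e)=0$.*

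*(a) The dormant edges of $P$ are two edges of a single $E_v$.*

*(b) The edge $e$ lies on a critical link of $P$ from $v$ to $v'$, and the other dormant segments of $P$ are one edge of $E_v$ and one of $E_{v'}$.*

*Proof.* Let $\theta^0$ and $\Delta^0$ be the values obtained by replacing $\delta$ with zero. Define the *deficit* $L(S)$ of a segment as its rise minus $\sum_{e\in S}\theta_e^0$. For the four types, the deficit is respectively

$$0,\qquad 1-\beta_v,\qquad \min(1,\,2-\beta_v-\beta_{v'}),\qquad\text{the rise}.$$

The third formula holds for links because $\beta_v+\beta_{v'}\le1$ there. Two facts follow.

- Every segment outside $H$ has deficit at least $g$.
- A segment with a satellite endpoint $v$ has deficit at least $1-\beta_v$. Unless it belongs to $E_v$, its deficit is at least $1-\beta_v+g$.

Cut $P$ into segments, and let $L(P)$ be the sum of their deficits. The rises sum to $d$, so $\sum_{e\in P}\theta_e^0=d-L(P)$. Restoring $\delta$ adds at most $g/2$, which proves the first claim. If $P$ has $n(P)$ outer edges, then

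$$\Delta^0=2-2\theta_e^0-L(P),\qquad \Delta=\Delta^0+\delta\,n(P)-2\delta\,\mathbf 1_{e\text{ outer}}.$$

In particular, $\Delta^0\le-g$ implies $\Delta\le-\delta$. Let $S$ be the segment of $P$ containing $e$.

If $S$ has type 1, with $e\in E_v$, the two segments of $P$ at $v$ give $L(P)\ge2-2\beta_v$. By the two facts, $\Delta^0\le-g$ unless (a) holds. In case (a), $\Delta=0$.

If $S$ has type 2, from $v$ to $v'$, then $\theta_e^0=1-L(S)$. The two adjacent segments give

$$\Delta^0=2L(S)-L(P)\le L(S)-(2-\beta_v-\beta_{v'})\le0.$$

The first inequality has slack at least $g$ unless these segments belong to $E_v$ and $E_{v'}$ and the rest of $P\setminus S$ lies in $H$. In that remaining case, a single edge $S$ has $n(P)=1$ and $\Delta\le-\delta$. A noncritical link has $\Delta^0=\beta_v+\beta_{v'}-1\le-g$. A critical link gives (b), with $n(P)=2$ and $\Delta=0$.

If $S$ has type 3, then $\Delta^0=2-L(P)\le-g$ unless $S$ has rise two and all other segments lie in $H$. In that case both ends of $S$ lie in $H$. So $S$ is a single edge, and $\Delta=-\delta$. □

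We now treat the weights in $H$ as prescribed. Let $R=e^\tau$, and let $y(\tau)$ and $\kappa(\tau)$ be continuous on $[\tau_0,\tau_1)$, where $\tau_1\le\infty$. Assume $y_\star/2\le y\le2y_\star$ coordinatewise and $0\le\kappa\le2^d/\phi$. Consider the system

$$w_e'=\kappa R^{2-d}\,\partial_ef(Ry,w_Z),\qquad e\in Z, \tag{8}$$

and put $\tilde\alpha_v(\tau)=\kappa\,\|(F_a(y))_{a\in I_v}\|\,\|(G_b(y))_{b\in O_v}\|$.

**Lemma 2 (Dormant barrier).** *Let $\beta(\tau)$ be continuously differentiable, coordinatewise nondecreasing, and admissible with a fixed $g$. Suppose that every satellite satisfies*

$$\int_{\tau_0}^{\tau_1}\big(\tilde\alpha_v-(\tau\beta_v)'\big)_+\,d\tau\le1.$$

*Suppose also that $0<w_e(\tau_0)\le M$ on $Z$, and that $\tau_0$ is large in terms of $\Gamma,s_\star,g,M$. Then the solution of (8) exists on $[\tau_0,\tau_1)$ and satisfies*

$$w_e\le R^{1-\delta}\quad(e\in Z),\qquad z_P\le CR^{d-\delta}\quad(P\not\subseteq H),$$

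*where $C$ depends only on $\Gamma$ and $s_\star$.*

*Proof.* Use the barriers $\bar w_e=\eta R^{\theta_e(\tau)}$, with $\eta\in(0,1]$ chosen below. For large $\tau_0$, the dormant weights start strictly below them. Until the first contact, a path $P\ni e$ with $k\ge1$ dormant edges contributes at most

$$C\eta^{k-2}R^{\Delta(P,e)}\,\bar w_e$$

to $w_e'$.

Let $e$ be outer. Case (b) has $k=4$, so Lemma 1 gives

$$w_e'\le C(\eta^2+\eta^{-1}R^{-\delta})\,\bar w_e.$$

Choose $\eta$ small, and then $\tau_0$ large, so that the coefficient is at most $\delta/2$. Since $\theta_e\ge\delta$ is nondecreasing, $\bar w_e'\ge\delta\bar w_e$ almost everywhere. The first contact cannot occur on an outer edge.

Now let $n_v=\|w_{E_v}\|$. The paths of case (a) contribute $\kappa F_a\sum_bG_bw_{vb}$ to $w_{av}'$, and $\kappa G_b\sum_aF_aw_{av}$ to $w_{vb}'$. This linear map on $w_{E_v}$ has norm $\tilde\alpha_v$. Bounding the other paths by Lemma 1 gives

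$$n_v'\le\tilde\alpha_vn_v+CR^{\beta_v-\delta}.$$

Grönwall's inequality, applied to $n_vR^{-\beta_v}$, yields

$$n_vR^{-\beta_v}\le C\big(Me^{-g\tau_0}+\delta^{-1}e^{-\delta\tau_0}\big)<\eta$$

for large $\tau_0$. So the first contact cannot occur in $E_v$ either.

The weights remain positive and below their barriers, so the solution exists throughout the interval. The stated bounds follow from $\theta_e\le1-\delta$ and Lemma 1. □

## C CONSTRUCTING A TRAJECTORY WITH A GIVEN LIMIT

We prove sufficiency in Theorem 1. Under (A)–(C), the constant vector $\beta=\alpha$ is admissible for some $g>0$. We seek a positive solution of

$$w'=\phi^{-1}R^{2-d}\nabla f,\qquad R=e^\tau,\quad \tau\ge\tau_0. \tag{9}$$

Here $R$ is an external clock, and any such solution is a time change of $\dot w=\nabla f$. Constants in this appendix are independent of $\tau_0$.

Write $w_H=Ry$ and $y=y_\star+\xi$. Equation (9) consists of (8) with $\kappa=1/\phi$, together with $\xi'=J\xi+\psi$, where

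$$J=\phi^{-1}\nabla^2\varphi(y_\star)-I,\qquad \psi=\big[\phi^{-1}\nabla\varphi(y)-y-J\xi\big]+\phi^{-1}R^{1-d}\,\nabla_{w_H}\sum_{P\not\subseteq H}z_P.$$

The matrix $J$ is symmetric. Let $\Pi_-$ and $\Pi_+$ be its spectral projections for negative and nonnegative eigenvalues. Choose $\nu>0$ so that $2\nu\le\delta$ and every negative eigenvalue is below $-2\nu$.

**Prescribing the charge.** The matrix $B$ has full row rank, and the sum of all path indicator vectors is a positive vector in its kernel. Hence there is $r^0>0$ with $Br^0=c$. Start the dormant weights at $\sqrt{r_e^0}$.

Let $B_H$ be the hidden-vertex incidence matrix of $H$, and put $K\xi=B_H(y_\star\odot\xi)$. Products and squares of vectors are coordinatewise. Since $B_Hy_\star^2=0$, the initial charge equals $c$ provided that

$$2K\xi(\tau_0)=B_H\big(e^{-2\tau_0}r_H^0-\xi(\tau_0)^2\big). \tag{10}$$

For every $y$, the vector $y\odot\nabla\varphi(y)$ is a combination of path flows, so $B_H$ annihilates it. Differentiating this identity at $y_\star$ gives $KJ=-2K$. Therefore $J=-2I$ on the range of $K^T$, and $K\Pi_+=0$.

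**The fixed-point map.** Let $\mathcal X$ be the closed convex set of continuous functions on $[\tau_0,\infty)$ with $\|\xi(\tau)\|\le e^{-\nu\tau}$. Give it the topology of locally uniform convergence.

For $\xi\in\mathcal X$, solve (8) with the chosen initial weights. We have $\tilde\alpha_v\le\alpha_v+Ce^{-\nu\tau}$, so Lemma 2 applies when $\tau_0$ is large. It gives

$$\|\psi\|\le C(\|\xi\|^2+R^{-\delta})\le Ce^{-2\nu\tau}.$$

Let $\zeta$ be the unique vector in the range of $K^T$ for which $2K\zeta$ equals the right side of (10). It exists because $K$ and $B_H$ have the same range, and it satisfies $\|\zeta\|\le Ce^{-2\nu\tau_0}$. Define

$$(\mathcal T\xi)(\tau)=e^{-2(\tau-\tau_0)}\zeta+\int_{\tau_0}^\tau e^{J(\tau-t)}\Pi_-\psi(t)\,dt-\int_\tau^\infty e^{J(\tau-t)}\Pi_+\psi(t)\,dt.$$

Each term has norm at most $Ce^{-2\nu\tau}$, so $\mathcal T$ maps $\mathcal X$ into itself for large $\tau_0$. The map is continuous, by continuous dependence in (8) and dominated convergence. The derivative $(\mathcal T\xi)'=J\mathcal T\xi+\psi$ is uniformly bounded, so the image is relatively compact. The Schauder–Tychonoff theorem gives a fixed point.

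This fixed point solves (9). It has $K\xi(\tau_0)=K\zeta$, so (10) holds. Finally, $w/R=(y_\star,0)+O(R^{-\nu})$ by Lemma 2. Hence $Q=R^2(1+O(R^{-\nu}))$ and $\|s-s_\star\|=O(Q^{-\nu/2})$. □

## D PROOF OF THE LIFETIME LAW

We return to the clock $R=\sqrt Q$ and the notation of Appendix A. Throughout, $s_\star$ is a product state.

**Lemma 3 (Drift near a product state).** *For small $\varepsilon_0$, as long as $\|s-s_\star\|\le\varepsilon_0$,*

$$\|s(\tau)-s_\star\|\le C\|s(\tau_0)-s_\star\|+C\int_{\tau_0}^\tau p\,dt.$$

*If the trajectory stays in this neighborhood and $p=O(R^{-\delta})$, it converges at a power rate to a product state with support $H$.*

*Proof.* Put $\hat y=\sqrt d\,w_H/\|w_H\|$. For $e\in H$ we have $w_e'=Qu_e/w_e$ and $u_e=\hat y_e\,\partial_e\log\varphi(\hat y)+O(p)$. Projecting onto the sphere of radius $\sqrt d$ gives

$$\hat y'=\frac{d}{\sum_{e\in H}s_e}\,\operatorname{grad}\log\varphi(\hat y)+O(p),$$

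where the prefactor is close to one. The square roots of the product states on $H$ form a manifold $\mathcal N$ of critical points.

At a point of $\mathcal N$, the $i$th layer matrix is $q_iq_{i-1}^T$, where $q_i=\sqrt m$ on layer $i$ is a unit vector. Decompose a tangent vector to the sphere orthogonally, layer by layer, as

$$t_i\,q_iq_{i-1}^T+a_iq_{i-1}^T+q_ib_{i-1}^T+U_i.$$

Here $a_i,b_i\perp q_i$, $q_i^TU_i=0$, $U_iq_{i-1}=0$, and $\sum_it_i=0$. The quadratic term of the matrix product is $-\frac12\sum_it_i^2+\sum_i\langle a_i,b_i\rangle$. After normalization to the sphere, the quadratic term of $\log\varphi$ is

$$-\sum_it_i^2-\tfrac12\sum_i\|a_i-b_i\|^2-\tfrac12\sum_i\|U_i\|_F^2.$$

This form is nonpositive and vanishes exactly on the tangent space of $\mathcal N$. Near $y_\star$, the distance $\rho$ from $\hat y$ to $\mathcal N$ therefore satisfies

$$\rho'\le-\rho/C+Cp,\qquad\|\hat y'\|\le C\rho+Cp.$$

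Equation (2) also gives $s_Z'\le-2s_Z+Cp$. The restriction of $s$ to $H$ is the multiple of $\hat y^2$ fixed by unit source flow, so $s$ is a smooth function of $\hat y$ and its dormant coordinates. Integrating the three inequalities proves both claims. □

We now prove Theorem 2, with $\varepsilon\le\varepsilon_0$. Here $o(1)$ refers to the limit $Q_0\to\infty$, $s(Q_0)\to s_\star$.

**Persistence.** If $\sigma<1$, put $\tau_1=\infty$. If $\sigma>1$, put $\Lambda_\star=\sigma/(\sigma-1)$, fix $\Lambda\in(1,\Lambda_\star)$, and put $\tau_1=\Lambda\tau_0$. In the second case $\sigma(1-1/\Lambda)<1$. In both cases, for small $g$, the exponents

$$\beta_v(\tau)=g+\alpha_v(1-\tau_0/\tau)$$

are admissible on $[\tau_0,\tau_1)$. They are nondecreasing and satisfy $(\tau\beta_v)'=\alpha_v+g$.

Since $\kappa\le1/\varphi(y)$, there is $\varepsilon_1\le\varepsilon$ such that $\|s-s_\star\|\le\varepsilon_1$ implies $\tilde\alpha_v\le\alpha_v+g$. Until this bound first fails, Lemma 2 gives $p\le CR^{-\delta}$, and Lemma 3 then gives $\|s-s_\star\|=o(1)$. So the bound does not fail, and

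$$\sup_{[\tau_0,\tau_1)}\|s-s_\star\|=o(1). \tag{11}$$

For $\sigma<1$, Lemma 3 completes part 1. For $\sigma>1$, we obtain $\liminf\,\log Q_{\rm exit}/\log Q_0\ge\Lambda_\star$.

**Departure.** Let $\sigma>1$ and fix $\Lambda'>\Lambda_\star$. Suppose that, along a sequence of initializations, no exit occurs before $\Lambda'\tau_0$. Since (11) holds for every $\Lambda<\Lambda_\star$,

$$\int_{\tau_0}^{\Lambda'\tau_0}\|s-s_\star\|\,d\tau\le\big(\varepsilon(\Lambda'-\Lambda_\star)+o(1)\big)\tau_0.$$

Take a link attaining $\sigma$, and apply (6) and (7) at $\tau=\Lambda'\tau_0-1$. Using $\sigma(\Lambda'-1)-\Lambda'=(\sigma-1)(\Lambda'-\Lambda_\star)$, we get

$$\log\Theta(\Lambda'\tau_0)\ge\big((\sigma-1-C\varepsilon)(\Lambda'-\Lambda_\star)-o(1)\big)\tau_0.$$

The constant $C$ depends only on $\Gamma$ and $s_\star$. When $C\varepsilon<\sigma-1$, this makes $\Theta$ exponentially large in $\tau_0$. But (4) gives $\Theta=O(\tau_0)$, because the smallest link weight lies between $1/M$ and $R$. This contradiction proves the formula for $Q_{\rm exit}$.

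**The limit is deeper.** Let $p_<$ and $p_>$ be the total usage of paths with fewer and more than $d$ edges. Let $\bar d=\sum_eu_e$ be the mean path length, so that $\langle w,\nabla f\rangle=\bar df$. The Cauchy–Schwarz inequality gives $d\log f/d\log\|w\|\ge\bar d$. Hence

$$\Psi=\log\frac{f}{(\|w\|^2/d)^{d/2}}\qquad\text{satisfies}\qquad\frac{d\Psi}{d\log\|w\|}\ge p_>-d\cdot p_<.$$

Initially $\Psi=o(1)$, and always $p_<\le Ce^{-\Psi}/\|w\|$. While $\Psi\ge-1$, the negative term integrates to $o(1)$, so this bound on $\Psi$ persists forever.

Suppose that, along a sequence of initializations, the limit has depth at most $d$. The two results quoted in Section 2 give $\limsup\Psi\le0$ along each of these trajectories. Therefore $\int(p_<+p_>)\,d\log\|w\|=o(1)$. Before exit we have $(\log\|w\|)'=\bar d/\sum_es_e\ge1/C$, so also $\int(p_<+p_>)\,d\tau=o(1)$ on that interval.

By (A), a path of length $d$ that leaves $H$ either falls under case (a) of Lemma 1 or has at least three dormant edges. Before exit, this gives

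$$u_Z\le\big(\max_v\tilde\alpha_v\big)s_Z+Cs_Z^{3/2}+C(p_<+p_>).$$

For small $\varepsilon$, condition (B) and equation (2) imply $s_Z'\le-s_Z/C+C(p_<+p_>)$. Thus $\int s_Z\,d\tau=o(1)$, and then $\int p\,d\tau\le\int u_Z\,d\tau=o(1)$. Lemma 3 now rules out exit, contradicting the previous step. □

## E PROOF OF HARDNESS

The following problem is NP-complete (Garey and Johnson, 1979, problem GT24; Johnson, 1987): given a bipartite graph and an integer $k$, decide whether the graph contains $K_{k,k}$. Let its sides be $X$ and $Y$. After adding isolated vertices and discarding trivial cases, we may assume that $|X|=|Y|=n$, that $2\le k\le n$, and that some pair in $X\times Y$ is a non-edge.

Put $N=4n^2$, and choose an integer $q$ with

$$k^{-1/2}<q/N\le(k-\tfrac12)^{-1/2}.$$

This interval has length at least $\frac14k^{-3/2}\ge1/N$, so $q$ exists. It satisfies $1<q<N$.

**The network.** Start with the fully connected depth-four network $H$ whose hidden layers are $X$, $W=\mathbb Z/N^2\mathbb Z$, and $Y$. Add the following vertices.

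- *Tests.* A test $(I,O)$ receives edges from $I\subseteq X$ and sends edges to $O\subseteq Y$. The tests of class $q$ are $(\{a\},Y)$ for $a\in X$ and $(X,\{b\})$ for $b\in Y$. The tests of class $1$ are $(\{a\},\{b\})$ for the non-edges $ab$.
- *Rulers.* For each $t\in\{1,q\}$ and each cyclic interval $T\subset W$ of size $(N-t)^2$, add a ruler of class $t$. It receives an edge from the source and sends edges to $T$.
- *Hubs.* For each class, add a hub with edges from all rulers of that class and to all tests of that class.
- *A detour.* Add vertices $h$ and $h'$, with edges from every ruler to $h$, from $h$ to $h'$, and from $h'$ to every vertex of $Y$.

The network has polynomial size. Complete paths through a hub or the detour have five edges, and all others have four.

**A biclique gives an open set of shallow limits.** The subgraph $H$ satisfies (A). Its satellites are the rulers, in layer one, and the tests, in layer two. Its links join rulers to tests of the same class.

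Take uniform masses on $W$. By (1), every ruler of class $t$ has exponent $1-t/N$. On $X$ and $Y$, take positive masses close to the uniform distributions on the two sides of a $K_{k,k}$. Then every test of class $t$ has exponent less than $t/N$. So (B) holds and $\sigma<1$. Theorem 2 gives an open set of initializations with limits of depth four.

**Any shallow limit gives a biclique.** Suppose some trajectory has a limit of depth four, with support $H'$. This support contains a vertex $b\in Y$, and it contains no hub or detour vertex. It contains no ruler, because the path from that ruler through $h$ and $h'$ to $b$ would violate (A). It then contains no test, because a path from the source through a ruler and a hub to that test would violate (A). Hence $H'\subseteq H$.

Condition (A) also forbids a missing edge between consecutive layers of $H'$. The candidate equation reads $\phi\,(y_\star)_{ab}=F_aG_b$, so each layer of capacities has rank one. The limit is therefore a product state. Extend its masses by zero to all of $X$, $W$, and $Y$.

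For each class $t$, averaging over the cyclic intervals gives one with $m(T)\ge(1-t/N)^2$. Its ruler is a satellite of $H'$ with exponent at least $1-t/N$. Every test of class $t$ with $m(I)m(O)>0$ is a satellite linked to this ruler. Theorem 1 gives $\sigma\le1$, so

$$m(I)\,m(O)\le(t/N)^2\qquad\text{for every test of class }t.$$

Consider the vertices of $X$ and $Y$ with mass greater than $1/N$. The tests of class $1$ show that they span a complete bipartite subgraph. On each side they carry mass at least $1-n/N$. The tests of class $q$ bound each vertex mass by $1/(k-\frac12)$. Each side therefore has at least

$$\big(k-\tfrac12\big)\Big(1-\frac1{4n}\Big)>k-1$$

vertices, and the graph contains $K_{k,k}$.

Every trajectory has a limit of depth four or five. If the graph contains no $K_{k,k}$, all limits thus have depth five. This proves Theorem 3. □
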